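# CubeMix: Near-Optimal Adaptive Data Mixing for Clipped Excess Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

AutoMixAlign (Corrado et al., 2025) trains a generalist model to match $k$ specialist models by minimizing the worst task's average excess loss, with each example's excess loss clipped at zero. The clip was introduced to stop training once a task is learned. We show that it also allows a better convergence rate. Suppose the losses are convex and Lipschitz, task $i$ has $n_i$ examples, and some generalist matches every specialist on every example. Then, up to factors polylogarithmic in $k$, the number of loss and gradient evaluations needed to reach worst-task loss $\epsilon$ is

$$\epsilon^{-2}+\epsilon^{-2/3}\sum_{i=1}^k\min\{n_i,1/\epsilon\}^{1/3}.$$

The lower bound holds for all randomized first-order algorithms. The upper bound is attained by CubeMix, which runs constant-step SGD and chooses only which tasks to sample and which checkpoints to average. It improves polynomially on the known bounds for both adaptive resampling and accelerated group-robust optimization, and it extends to mirror descent. Without the clip, no task sampler achieves this rate with constant-step SGD.

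## 1 Introduction

A model trained for several tasks depends on how the task datasets are mixed. AutoMixAlign (AMA; Corrado et al., 2025) sets the mixture during training. It measures each example's loss relative to a specialist, clips the difference at zero, and gives priority to tasks whose clipped excess loss is large. Its resampling variant, AMA-S, lets a bandit algorithm choose the data for an ordinary optimizer.

The ablations of Corrado et al. show that removing the clip hurts performance, which they attribute to overfitting. Their convergence analysis sets the clip aside, and states a bound of order $\epsilon^{-2}+k\log k/\epsilon$ steps for generic bounded losses. This leads to our question: *How fast can resampling alone minimize a clipped excess loss, and does the clip affect the answer?*

Resampling could well be suboptimal. The published methods that beat $k/\epsilon$ for the maximum of $k$ Lipschitz convex functions redesign the optimizer, using momentum and subproblems restricted to small balls (Carmon et al., 2021; Asi et al., 2021; Carmon and Hausler, 2022).

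We show that resampling is nearly optimal among all first-order methods. A clipped loss is nonnegative, so a model with small loss has little to gain by moving, and SGD stays near it. Examples that the sampler has not seen recently therefore cannot have deteriorated much. Our algorithm, CubeMix, turns this observation into a rate. Its name comes from its exploration rule, which weights each dataset by the cube root of its size.

Our contributions are as follows:

1. We prove the rate in the abstract for CubeMix, and its analogue for every uniformly convex mirror map (Theorem 3.1).
2. We prove a lower bound that matches it up to factors polylogarithmic in $k$, for all dataset sizes and all $\ell_p$ balls with $2\le p<\infty$ (Theorem 4.1).
3. We prove that without the clip, constant-step SGD needs $\Omega(k/\epsilon)$ steps under every task sampler (Proposition 4.2).

| Method | Evaluations | Needs small optimal loss? |
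|---|---|---|
| Stochastic group DRO (Soma et al., 2022; Haghtalab et al., 2022) | $k\epsilon^{-2}$ | No |
| EXP3 resampling (Shalev-Shwartz and Wexler, 2016) | $\epsilon^{-2}+k\epsilon^{-1}$ | Yes |
| Ball acceleration (Carmon and Hausler, 2022) | $\epsilon^{-2}+kn\epsilon^{-2/3}$ | No |
| **CubeMix, with matching lower bound** | $\epsilon^{-2}+kn^{1/3}\epsilon^{-2/3}$ | Yes |

*Table 1: Euclidean bounds for $k$ tasks of $n\le1/\epsilon$ examples each, omitting logarithms. The second row was stated for $n=1$, and its argument extends to all $n$. At $n=\epsilon^{-1/3}$, the best earlier task-dependent term is $k/\epsilon$ and ours is $k/\epsilon^{7/9}$.*

## 2 The Setup

There are $k$ datasets $\mathcal D_1,\dots,\mathcal D_k$ of sizes $n_1,\dots,n_k$. Each example $z$ has a loss $\ell(\cdot,z)$ on a compact convex set $\Theta\subset\mathbb R^d$. We write

$$L_i(\theta)=\frac1{n_i}\sum_{z\in\mathcal D_i}\ell(\theta,z),\qquad F(\theta)=\max_{i\in[k]}L_i(\theta),\qquad F^\star=\min_{\theta\in\Theta}F(\theta).$$

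The AMA objective is the case

$$\ell(\theta,z)=\big(\mathcal L(\theta,z)-\mathcal L(\theta_i^{\rm sp},z)\big)_+\qquad(z\in\mathcal D_i),$$

where $\mathcal L$ is the DPO loss (Rafailov et al., 2023), $\theta_i^{\rm sp}$ is the specialist for task $i$, and $(x)_+=\max\{x,0\}$. A small $F^\star$ means that some generalist nearly matches every specialist.

A *query* $(\theta,z)$, with $\theta\in\Theta$, returns $\ell(\theta,z)$ and a subgradient. We fix a norm $\|\cdot\|$ and make two assumptions.

**(A1) Losses.** Each $\ell(\cdot,z)$ is convex and takes values in $[0,1]$. The returned subgradients have dual norm at most 1, so each loss is 1-Lipschitz.

**(A2) Geometry.** There are $p\ge2$, an initial point $\theta_1\in\Theta$, and a differentiable convex function $\psi$ whose Bregman divergence $D(u,v)=\psi(u)-\psi(v)-\langle\nabla\psi(v),u-v\rangle$ satisfies

$$D(u,v)\ge\tfrac1p\|u-v\|^p\quad\text{and}\quad D(u,\theta_1)\le1\qquad\text{for all }u,v\in\Theta.$$

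The learner is mirror descent with a constant step size $\eta$. Given a subgradient $g_t$ of $\ell(\cdot,z_t)$ at $\theta_t$, it sets

$$\theta_{t+1}=\arg\min_{\theta\in\Theta}\ \eta\langle g_t,\theta\rangle+D(\theta,\theta_t).\tag{1}$$

For $\psi=\frac12\|\cdot\|_2^2$ we have $p=2$, and (1) is projected SGD.

**Example 1.** Take a log-linear policy $\pi_\theta(y|x)\propto\pi_{\rm ref}(y|x)e^{\langle\theta,\phi(x,y)\rangle}$. Its DPO loss is $\log(1+e^{-\langle\theta,v\rangle})$ with $v=\beta(\phi(x,y_+)-\phi(x,y_-))$. Suppose $\|v\|_2\le1$ and $\Theta$ is a Euclidean ball of diameter 1 containing the specialists. Then the AMA objective satisfies (A1) and (A2) with $p=2$.

**Example 2.** The $\ell_p$ ball of radius $1/2$ satisfies (A2) with $\theta_1=0$ and $\psi=\frac{2^{p-2}}p\|\cdot\|_p^p$. This follows by integrating the standard inequality $(|a|^{p-2}a-|b|^{p-2}b)(a-b)\ge2^{2-p}|a-b|^p$.

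One may also treat a whole dataset as a single example, so that $n_i=1$. This gives the feedback model in the analysis of Corrado et al., where each round reveals one full task loss.

## 3 CubeMix

We first motivate the sampling rule, then give the algorithm and its guarantee.

### 3.1 Deriving the Cube-Root Rule

This subsection gives intuition only. We take $p=2$ and ignore constants and logarithms.

Suppose training lasts $T$ steps and task $i$ is always sampled with probability at least $\rho_i$. If the sampler caps the losses it observes on this task at $h_i$, it can use a larger learning rate. It then keeps the task's time-averaged *capped* loss below $h_i/(\rho_iT)$. We therefore set $h_i=\epsilon\rho_iT$.

We must make sure that the cap hides little. The bound on the capped loss implies that any one example exceeds $h_i$ in at most $B_i=n_i/\rho_i$ rounds. So if the model stays within $h_i$ of a checkpoint for the next $B_i$ steps, every example of task $i$ has loss at most $2h_i$ at that checkpoint.

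Nonnegativity makes such checkpoints common. From a typical checkpoint, SGD moves about $\sqrt{B/T}$ in $B$ steps, simultaneously for all $B$. The requirement $\sqrt{B_i/T}\le h_i$ becomes

$$\rho_iT\ge n_i^{1/3}\epsilon^{-2/3}.$$

Summing over tasks gives the rate, and suggests $\rho_i\propto n_i^{1/3}$.

### 3.2 Resampling Algorithm

Given $\epsilon\in(0,1)$ and an even number of steps $T$, define

$$m_i=\min\{n_i,1/\epsilon\}^{\frac1{p+1}},\qquad K=\sum_{i=1}^km_i,\qquad\rho_i=\frac{m_i}K,$$

$$\lambda=\log(4k),\qquad\eta=\frac1{\epsilon T},\qquad h_i=\frac{\rho_i}{\eta\lambda},\qquad B_i=\frac{400\,n_i\lambda}{\rho_i}.$$

**Algorithm 1 (CubeMix).**

1. Set $w_1=(1,\dots,1)\in\mathbb R^k$.
2. For $t=1,\dots,T$:
   - Set $q_t=w_t/\sum_iw_{t,i}$ and $\alpha_t=(q_t+\rho)/2$.
   - Draw $i_t\sim\alpha_t$, and draw $z_t$ uniformly from $\mathcal D_{i_t}$.
   - Query $(\theta_t,z_t)$ and update the model by (1).
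   - Set $w_{t+1,i}=w_{t,i}e^{y_{t,i}}$, where
   $$y_{t,i}=\mathbf 1\{i=i_t\}\,\frac{\eta\lambda\min\{\ell(\theta_t,z_t),h_i\}}{2\alpha_{t,i}}.$$
3. *Keep* a round $t\le T/2$ if $\|\theta_s-\theta_t\|\le h_i$ for every task $i$ with $h_i<1$ and every round $s\in[t,t+B_i]$.
4. Return the average $\hat\theta$ of the kept iterates, or $\theta_1$ if none is kept.

Step 2 is AMA-S with batch size one, a different exploration distribution and learning rate, and a cap in the weight update. The cap does not affect the gradients. Steps 3 and 4 make no queries.

### 3.3 Theoretical Analysis

**Theorem 3.1.** *Assume (A1), (A2) and $F^\star\le\epsilon$. If*

$$T\ge\max\Big\{\epsilon^{-p},\ 1000\,K\,\lambda^{\frac{p+2}{p+1}}\,\epsilon^{-\frac p{p+1}}\Big\},$$

*then CubeMix returns $\hat\theta$ with $F(\hat\theta)\le3200\,\epsilon$ with probability at least $3/4$.*

When $F^\star=0$, rescaling $\epsilon$ shows that SGD reaches worst-task loss $\epsilon$ in

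$$O\Big(\epsilon^{-2}+\epsilon^{-2/3}\log^{4/3}(4k)\sum_{i=1}^k\min\{n_i,1/\epsilon\}^{1/3}\Big)$$

steps.

The proof is in Appendix A.2. Its main difficulty is that the mixture changes. A checkpoint with small loss under the current mixture could be pulled away by a later one. We show that all mixtures in the run lie below a single vector of total mass $O(\log k)$. Most checkpoints therefore have small capped loss under every mixture at once. A self-bounding argument then removes the cap.

When whole task losses can be queried, we can search for the level at which to clip. This removes the assumption on $F^\star$.

**Corollary 3.2.** *Assume (A2), that $\Theta$ has diameter at most 1, and that every $n_i=1$. Let the losses be arbitrary real-valued convex functions whose returned subgradients have dual norm at most 1. Then*

$$O_p\Big(\epsilon^{-p}+k\,\epsilon^{-\frac p{p+1}}\log^{\frac{p+2}{p+1}}(4k)\Big)$$

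*queries suffice to find $\hat\theta$ with $F(\hat\theta)\le F^\star+\epsilon$ with probability at least $3/4$.*

## 4 Lower Bounds

### 4.1 Resampling vs. Arbitrary Algorithms

The next result allows an algorithm to query any example at any point of $\Theta$.

**Theorem 4.1.** *Fix $p\in[2,\infty)$, $\epsilon\le1/32$, and sizes $n_1\ge\dots\ge n_k$. Let $\Theta$ be the ball of radius $1/2$ in $\ell_p^d$, with $d$ sufficiently large. Suppose a randomized algorithm makes at most $Q$ queries and achieves $F(\hat\theta)\le\epsilon$ with probability at least $1/2$ on every instance satisfying (A1) and $F^\star=0$. Then*

$$Q=\Omega_p\Big(\epsilon^{-p}+\epsilon^{-\frac p{p+1}}\max_{r\in[k]}r\,m_r\Big).$$

For equal sizes, $\max_rrm_r=K$. In general, $K\le(1+\log k)\max_rrm_r$, by summing $m_i\le\frac1i\max_rrm_r$. Theorems 3.1 and 4.1 thus match up to factors polylogarithmic in $k$, with no factor of $\log(1/\epsilon)$.

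### 4.2 Clipped vs. Unclipped

An unclipped excess loss is negative where the generalist beats the specialist. Training on such a task still moves the model, and other steps must undo that movement.

**Proposition 4.2.** *Let $k\ge3$ and $\epsilon\le1/16$. There is a family of instances on $[0,1]\times[-1,1]$ with $n_i=1$, $F^\star=0$, and convex 5-Lipschitz losses that may be negative, for which the following holds.*

*Run projected subgradient descent from $(1,0)$ for $T$ steps with any constant step size $\eta\le1$. Let any randomized rule choose the tasks and the final output, using all past iterates, sampled losses and sampled subgradients. If $T\le(k-1)/(128\epsilon)$, then on some instance $\mathbb P(F(\hat\theta)\le\epsilon)\le5/8$.*

Clipping the losses of these instances leaves the function $F$ unchanged. After clipping and a constant rescaling, Theorem 3.1 solves them in $O(\epsilon^{-2}+k\epsilon^{-2/3}\log^{4/3}k)$ steps.

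## 5 Related Work

**Data Mixing.** Group DRO (Sagawa et al., 2020) and DoReMi (Xie et al., 2023) choose task weights by minimax optimization. AMA also uses the clipped excess loss in the model update, which is the feature we exploit. Its sampler analysis builds on Shalev-Shwartz and Wexler (2016), who mix EXP3 (Auer et al., 2002) equally with uniform sampling. Step 2 of our proof adapts their argument. Corrado et al. (2026) and Zang et al. (2026) analyze related samplers for reinforcement learning and for dynamic regret. For general stochastic group DRO, order $k/\epsilon^2$ samples are necessary (Soma et al., 2022; Haghtalab et al., 2022).

**Minimizing the Maximal Loss.** For $n_i=1$ and $p=2$, Carmon et al. (2021) discovered the exponent $2/3$ and proved the lower bound $\Omega(\epsilon^{-2}+k\epsilon^{-2/3})$. Theorem 4.1 adapts their hidden-chain construction. Asi et al. (2021) proved the upper bound $O([\epsilon^{-2}+k(\log k/\epsilon)^{2/3}]\log^2(1/\epsilon))$, and Carmon and Hausler (2022) extended the approach to groups. These methods do not need a small optimum. Carmon et al. (2024) treat the simplex, and the exponent $p/(p+1)$ appears for $\ell_p$ ball oracles (Adil et al., 2024). To our knowledge, the cube-root dependence on dataset sizes for clipped losses is new, as is attaining any of these rates by resampling for an unmodified learner.

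**Movement Bounds.** Using an earlier iterate as the comparator in a regret bound is familiar from last-iterate analyses of SGD (Shamir and Zhang, 2013). Karmarkar et al. (2025, 2026) obtain an $\epsilon^{-2/3}$ iteration term for matrix games by accounting for the movement of a proximal method. Their method adjusts its regularization to control movement, whereas CubeMix only tests movement after training.

## 6 Conclusion

We determined, up to factors polylogarithmic in the number of tasks, the cost of minimizing the worst-task clipped excess loss when the specialists can be matched. Adaptive resampling and checkpoint averaging attain this cost with ordinary SGD. The clip is what allows them to do so.

## 7 Limitations

**Assumptions.** The results concern convex training losses. Theorem 3.1 needs a generalist that nearly matches the specialists example by example, which is stronger than matching their average losses. Corollary 3.2 removes this assumption only when a query returns a whole task loss.

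**Regime.** The improvement appears with many tasks, roughly $k>1/\epsilon$ when $p=2$, and datasets smaller than $1/\epsilon$. With a few large datasets, the $\epsilon^{-2}$ term dominates.

**Practicality.** We report no experiments and have not optimized constants. As written, Step 3 of CubeMix stores the trajectory and computes distances between iterates. Our bounds count queries only.

## Appendix A: Theory

### A.1 Lemmas

Both lemmas are standard, and we include their short proofs.

**Lemma A.1.** *Let $T\ge\epsilon^{-p}$ and $\eta=1/(\epsilon T)$. For all $u\in\Theta$ and $1\le t\le s\le T+1$,*

$$D(u,\theta_s)+\eta\sum_{j=t}^{s-1}\ell(\theta_j,z_j)\le D(u,\theta_t)+\eta\sum_{j=t}^{s-1}\ell(u,z_j)+\frac{s-t}T.$$

*Proof.* The optimality condition for (1) gives

$$\eta\langle g_j,\theta_{j+1}-u\rangle\le D(u,\theta_j)-D(u,\theta_{j+1})-D(\theta_{j+1},\theta_j).$$

By (A2) and Young's inequality,

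$$\eta\langle g_j,\theta_j-\theta_{j+1}\rangle-D(\theta_{j+1},\theta_j)\le\eta^{p/(p-1)}\le1/T,$$

where the last step uses $\eta^p=\epsilon^{-p}T^{-p}\le T^{1-p}$. Add the two displays, use $\ell(\theta_j,z_j)-\ell(u,z_j)\le\langle g_j,\theta_j-u\rangle$, and sum over $j$. ∎

**Lemma A.2.** *Let $Y_1,Y_2,\ldots\in[0,1]$ be adapted to a filtration, and let $\bar Y_j$ be the conditional mean of $Y_j$ given the past. For $x>0$, each of the following holds with probability at least $1-e^{-x}$:*

*(a) $\sum_{j\le s}Y_j\le2\sum_{j\le s}\bar Y_j+x$ for all $s$;*

*(b) $\sum_{j\le s}\bar Y_j\le2\sum_{j\le s}Y_j+2x$ for all $s$.*

*Proof.* On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence $\exp\sum_{j\le s}(Y_j-2\bar Y_j)$ and $\exp\sum_{j\le s}(\bar Y_j/2-Y_j)$ are nonnegative supermartingales starting at 1. Apply Ville's maximal inequality. ∎

### A.2 Proof of Theorem 3.1

Write $L=(L_1,\dots,L_k)$, and define the capped task loss

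$$\bar L_i(\theta)=\frac1{n_i}\sum_{z\in\mathcal D_i}\min\{\ell(\theta,z),h_i\}.$$

Call task $i$ *capped* if $h_i<1$. For the other tasks, $\bar L_i=L_i$.

We first record what the parameters give. Since $h_i=\epsilon Tm_i/(K\lambda)$, the assumption on $T$ implies

$$h_i^{p+1}\ge1000^{p+1}\lambda\min\{n_i\epsilon,1\}.$$

As $\lambda>1$, every capped task has $n_i\epsilon<1$. Moreover, $B_i/T=400n_i\epsilon/h_i$, $\eta\le\epsilon^{p-1}\le\epsilon$, and $1000^{p+1}\ge5\cdot10^8p$. Therefore

$$5\eta\le\frac{B_i}T\le\frac{10^{-6}h_i^p}{p\lambda}\qquad\text{for every capped task }i.\tag{2}$$

In particular, $t+B_i\le T$ whenever $t\le T/2$ and $i$ is capped.

**Step 1: The learner.** Let $X=\eta\sum_{t=1}^T\ell(\theta_t,z_t)$, and let $\theta^\star$ minimize $F$. Lemma A.1 gives $X\le2+\eta\sum_t\ell(\theta^\star,z_t)$. Each $\ell(\theta^\star,z_t)$ has conditional mean at most $\epsilon$, so $\mathbb EX\le3$. By Markov's inequality, with probability at least $15/16$,

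$$X\le48.\tag{3}$$

**Step 2: The sampler.** Let $W_t=\sum_iw_{t,i}$. Since $2\alpha_{t,i}\ge\rho_i=\eta\lambda h_i$, we have $y_{t,i}\in[0,1]$. Since $q_{t,i}\le2\alpha_{t,i}$,

$$\frac{W_{t+1}}{W_t}\le1+2q_{t,i_t}y_{t,i_t}\le1+2\eta\lambda\,\ell(\theta_t,z_t).$$

It follows that

$$\log(W_{T+1}/W_1)\le2\lambda X,\tag{4}$$

and hence $\sum_ty_{t,i}=\log w_{T+1,i}\le\log k+2\lambda X$ for every $i$.

The conditional mean of $y_{t,i}$ is $\eta\lambda\bar L_i(\theta_t)/2$. Apply Lemma A.2(b) with $x=\log(16k)$ and take a union bound over tasks. Using $\log k+\log(16k)=2\lambda$, we find that with probability at least $15/16$,

$$\eta\sum_{t=1}^T\bar L_i(\theta_t)\le8+8X\qquad\text{for all }i.\tag{5}$$

**Step 3: Concentration at each checkpoint.** Call round $t$ *typical* if

$$\sum_{j=t}^{s-1}\ell(\theta_t,z_j)\le2\sum_{j=t}^{s-1}\langle\alpha_j,L(\theta_t)\rangle+5\qquad\text{for all }s\in[t,T].$$

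The iterate $\theta_t$ is determined before $z_t$ is drawn. By Lemma A.2(a), each round is atypical with probability at most $e^{-5}<1/128$. By Markov's inequality, with probability at least $15/16$ there are at most $T/8$ atypical rounds.

This event, (3) and (5) hold together with probability at least $3/4$. We assume all three from now on, and the rest of the proof is deterministic. The right side of (5) is then at most 392.

**Step 4: No example stays above its cap for long.** Let $i$ be capped and $z\in\mathcal D_i$. By nonnegativity and (5),

$$\sum_{s=1}^T\min\{\ell(\theta_s,z),h_i\}\le392\,n_i/\eta.$$

So $\ell(\theta_s,z)\ge h_i$ in at most $392n_i/(\eta h_i)<B_i$ rounds. The interval $[t,t+B_i]$ contains more than $B_i$ integers. Thus

$$\text{for every }t\le T/2\text{ there is a round }s\in[t,t+B_i]\text{ with }\ell(\theta_s,z)<h_i.\tag{6}$$

If round $t$ is kept, then (6) and Lipschitz continuity give $\ell(\theta_t,z)\le2h_i$. Consequently,

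$$L_i(\theta_t)\le2\bar L_i(\theta_t)\qquad\text{for every kept round }t\text{ and every task }i.\tag{7}$$

**Step 5: One vector dominates every mixture.** Let $\mu_i=\max_{t\le T}\alpha_{t,i}$. The weights never decrease, so

$$(q_{t+1,i}-q_{t,i})_+\le\frac{w_{t+1,i}-w_{t,i}}{W_{t+1}}.$$

Summed over $i$, the right side is $1-W_t/W_{t+1}\le\log(W_{t+1}/W_t)$. Summing over $t$ and using (4) gives $\sum_i\max_tq_{t,i}\le1+2\lambda X$. Hence

$$\sum_i\mu_i\le1+\lambda X\le49\lambda.$$

Define $E_t=\sum_i\mu_i\bar L_i(\theta_t)$. By (5),

$$\frac1T\sum_{t=1}^TE_t\le49\lambda\cdot392\,\epsilon\le20000\,\lambda\epsilon.$$

Call round $t$ *quiet* if $E_t\le160000\,\lambda\epsilon$. At most $T/8$ rounds are not quiet. Therefore at least $T/4$ of the rounds $t\le T/2$ are both quiet and typical.

**Step 6: Quiet, typical rounds are kept.** Fix such a round $t\le T/2$, and let

$$\gamma=\max\Big\{1,\ \max_{i\in[k]}\max_{z\in\mathcal D_i}\frac{\ell(\theta_t,z)}{h_i}\Big\}.$$

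Then $L_i(\theta_t)\le\gamma\bar L_i(\theta_t)$ for all $i$, so $\langle\alpha_j,L(\theta_t)\rangle\le\gamma E_t$ for every round $j$.

Let $i$ be capped and $s\in[t,t+B_i]$. Apply Lemma A.1 with $u=\theta_t$, and drop the training losses on its left side, which are nonnegative. We obtain

$$\begin{aligned}
\frac1p\|\theta_s-\theta_t\|^p
&\le\eta\sum_{j=t}^{s-1}\ell(\theta_t,z_j)+\frac{B_i}T\\
&\le2\eta B_i\gamma E_t+5\eta+\frac{B_i}T\\
&\le(320000\,\lambda\gamma+2)\frac{B_i}T\\
&\le\frac{\gamma h_i^p}{2p}.
\end{aligned}$$

The second line uses typicality. The third uses quietness and the first inequality in (2), and the fourth uses the second inequality in (2). Thus

$$\|\theta_s-\theta_t\|\le(\gamma/2)^{1/p}h_i.\tag{8}$$

Suppose $\gamma>2$, and choose $i$ and $z\in\mathcal D_i$ with $\ell(\theta_t,z)=\gamma h_i$. Losses are at most 1, so task $i$ is capped. Take the round $s$ given by (6). By Lipschitz continuity and (8),

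$$\gamma h_i<h_i+(\gamma/2)^{1/p}h_i\le h_i+\gamma h_i/2.$$

This gives $\gamma<2$, a contradiction. So $\gamma\le2$, and (8) shows that round $t$ is kept.

**Step 7: Averaging.** By Steps 5 and 6, at least $T/4$ rounds are kept. Convexity, (7) and (5) give, for every task $i$,

$$L_i(\hat\theta)\le\frac4T\sum_{t\text{ kept}}2\bar L_i(\theta_t)\le\frac{8\cdot392}{\eta T}\le3200\,\epsilon.\qquad∎$$

### A.3 Proof of Theorem 4.1

We construct random instances, so we may fix the algorithm's internal randomness. All losses below are convex and 1-Lipschitz on $\mathbb R^d$, and lie in $[0,1]$ on $\Theta$. The oracle returns the subgradient of least Euclidean norm, so its answer depends only on the loss near the query point.

For an integer $M\ge1$ chosen below, set

$$a=\tfrac12M^{-1/p},\qquad\delta=\frac a{8M}.$$

Draw coordinates $c_1,\dots,c_M$ independently and uniformly from $[d]$. Let $\theta^\star$ equal $a$ on these coordinates and zero elsewhere, so that $\theta^\star\in\Theta$. Every point of $\Theta$ has at most $\delta^{-p}$ coordinates of magnitude greater than $\delta$.

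**Step 1: Hiding a chain among the examples.** Fix $r\in[k]$, and put

$$b=\min\{n_r,\lfloor1/(32\epsilon)\rfloor\},\qquad M=\big\lfloor(32b\epsilon)^{-\frac p{p+1}}\big\rfloor\ge1.$$

In each dataset $\mathcal D_i$ with $i\le r$, form $b$ disjoint *cells* of $\lfloor n_i/b\rfloor$ examples. There are $S=rb$ cells, and each holds at least a $1/(2b)$ fraction of its dataset.

With the convention $\theta[c_0]=a$, define the *links*

$$f_j(\theta)=\tfrac12\big(\theta[c_{j-1}]-\theta[c_j]-3\delta\big)_+,\qquad j=1,\dots,M.$$

Assign each link independently to a uniformly random cell. An example's loss is the maximum of the links assigned to its cell. It is zero if there are none, or if the example is in no cell. All links vanish at $\theta^\star$, so $F^\star=0$.

If $|\theta[c_M]|\le\delta$, telescoping gives $\sum_jf_j(\theta)\ge\frac12(a-\delta-3M\delta)\ge a/4$. Some link is then at least $a/(4M)$, and so

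$$F(\theta)\ge\frac a{8Mb}=\frac{M^{-(p+1)/p}}{16b}\ge2\epsilon.\tag{9}$$

**Step 2: Links are found in order.** Consider a simulated oracle with a counter $J$, initially 0. If the queried example is in the cell of link $J+1$, it increments $J$ once. It then answers as though only links $1,\dots,J$ existed.

In the simulation, the coordinates $c_j$ with $j>J$ are independent of the transcript so far. Hence, except with probability at most $(Q+1)M\delta^{-p}/d$, every query point and the output satisfy

$$|\theta[c_j]|\le\delta\qquad\text{for all }j>J,\tag{10}$$

where $J$ is the counter when the point is chosen. Take $d$ large enough that this failure probability is less than $1/8$.

Under (10), all links $j\ge J+2$ vanish near the query point. Link $J+1$ affects the answer only if its cell is queried, in which case the simulation includes it. So the true and simulated runs coincide whenever (10) holds throughout.

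**Step 3: Links take many queries to find.** In the simulation, call link $j$ *fast* if the counter goes from $j-1$ to $j$ within $S/8$ queries of reaching $j-1$. Until this increment, the answers reveal only that the link's cell has not been hit. Each link is therefore fast with probability at most $1/8$.

By Markov's inequality, with probability at least $3/4$ fewer than $M/2$ links are fast. In that case, reaching $J=M$ takes more than $SM/16$ queries. So if $Q\le SM/16$, then (9) and (10) show that the algorithm succeeds with probability less than $1/4+1/8$. Consequently,

$$Q>\frac{SM}{16}=\Omega\big(r\,b^{\frac1{p+1}}\epsilon^{-\frac p{p+1}}\big)=\Omega\big(r\,m_r\,\epsilon^{-\frac p{p+1}}\big),$$

where we used $b\ge\min\{n_r,1/\epsilon\}/64$.

**Step 4: The single-task term.** This is the classical construction of Nemirovski and Yudin (1983), clipped at zero. Take $M=\lfloor(8\epsilon)^{-p}\rfloor$, so that $a\ge4\epsilon$. Give every example the loss

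$$f(\theta)=\max_{j\le M}\big(a-3j\delta-\theta[c_j]\big)_+,$$

which vanishes at $\theta^\star$. Now the simulated oracle increments $J$ at every query and answers using the first $J$ terms.

Suppose $Q<M$. As in Step 2, (10) holds throughout with probability greater than $7/8$. Under (10), the affine function in term $J+1$ strictly exceeds all later ones near the query point, so the true and simulated runs coincide. The output then has $f(\hat\theta)\ge a-3M\delta-\delta\ge2\epsilon$. Thus $Q\ge M$, which together with Step 3 proves the theorem. ∎

### A.4 Additional Results

*Proof of Corollary 3.2.* We maintain the best point found and its value $U$, starting from $U=F(\theta_1)\le F^\star+1$. Let $\Delta_j=(3/4)^j$, and let $J$ be the least integer with $\Delta_J\le\epsilon$.

At stage $j=0,\dots,J-1$, set $v=U-\Delta_j/2$. Run CubeMix independently $J-j+1$ times on the losses $(L_i-v)_+$, with accuracy parameter $\Delta_j/12800$ and the smallest $T$ allowed by Theorem 3.1. Evaluate $F$ at each output using $k$ queries, and update the best point.

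Suppose $U-F^\star\le\Delta_j$ at the start of the stage.

- If $v<F^\star$, then already $U-F^\star<\Delta_j/2\le\Delta_{j+1}$.
- If $v\ge F^\star$, the clipped losses vanish at a minimizer of $F$. They lie in $[0,1]$ because $\Theta$ has diameter at most 1. By Theorem 3.1, except with probability $4^{-(J-j+1)}$, some output has value at most $v+\Delta_j/4\le F^\star+\Delta_{j+1}$.

The failure probabilities sum to at most $1/12$. The cost of one run at stage $j$ is at most $O_p((3/4)^{2(J-j)/3})$ times the claimed bound. Since $\sum_{r\ge1}(r+1)(3/4)^{2r/3}<\infty$, the total cost is as claimed. ∎

*Proof of Proposition 4.2.* Write $\theta=(x,y)$. Draw $i^\star\in\{2,\dots,k\}$ and $\sigma\in\{-1,1\}$ uniformly and independently. Set

$$L_1=16\epsilon x,\qquad L_{i^\star}=\max\{-x,\ \sigma y+\tfrac12-4x\},\qquad L_i=-x\ \text{ for all other }i.$$

Then $F\ge L_1\ge0$ and $F(0,-\sigma)=0$. If $F(x,y)\le\epsilon$, then $x\le1/16$ and $\sigma y\le\epsilon-1/4<0$. A successful output therefore determines $\sigma$.

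Fix the rule's randomness, and consider the reference run in which $L_{i^\star}$ is replaced by $-x$. Call a step a *probe* if it selects a task other than task 1 while $x\le1/2$. A probe raises $x$ by at least $\min\{\eta,1/2\}\ge\eta/2$. Only task 1 lowers $x$, by at most $16\epsilon\eta$ per step. Since $x$ starts at its maximum value, the number of probes is at most $32\epsilon T\le(k-1)/4$.

The reference run does not depend on $(i^\star,\sigma)$, so it probes $i^\star$ with probability at most $1/4$. Near any point of the domain with $x>1/2$, we have $L_{i^\star}=-x$. Hence, if $i^\star$ is not probed, the true run equals the reference run, and its output has the correct sign with probability at most $1/2$. The overall success probability is at most $\frac14+\frac34\cdot\frac12=\frac58$. ∎
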